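# Dictionary learning with one atom per signal: replacement removes all traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** With sparsity level one, the dictionary learning algorithms ITKrM and K-SVD reduce to variants of K-means. This paper studies the corresponding criteria for noisy Bernoulli-Gaussian signals, which combine many atoms of an incoherent, overcomplete dictionary. It is proved that the criteria can have superpolynomially many spurious local maxima, in which some atoms are doubled and others are missing. The main result is that atom replacement removes all of them: every dictionary that cannot be improved by exchanging a single atom consists, up to a small error, of distinct generating atoms. For tight frames this holds at linear sparsity, and even when the number of active atoms exceeds the dimension. It also holds when the dictionary size is underestimated. Consequently, a local search that replaces and adds atoms finds the dictionary and its exact size from every initialisation of admissible size, without knowing or estimating the sparsity level.

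## 1. Introduction

Given signals in $\mathbb R^d$, dictionary learning looks for $K$ unit vectors, called atoms, such that each signal is close to a combination of about $S$ of them. Alternating algorithms such as K-SVD (Aharon et al., 2006) and Iterative Thresholding and K residual Means (ITKrM) need $S$ and $K$ as input, and their guarantees assume a good initialisation.

Pali and Schnass (2018) observed that ITKrM gets stuck at dictionaries containing the same atom twice. They proposed to replace redundant atoms, to add valuable new ones, and to start learning with the estimated sparsity level $S_e=1$. In their experiments replacement always led to full recovery. They left open whether the traps are truly stable, and supported the remedies by heuristics and simulations.

We study these questions for $S_e=1$, where the algorithms maximise an empirical version of
$$F(\Psi)=\mathbb E\max_k|\langle\psi_k,y\rangle|^p. \tag{1}$$
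Here $p=1$ corresponds to ITKrM and $p=2$ to K-SVD. Coates et al. (2011) found that K-means competes with far more elaborate feature learning methods, and Vinnikov and Shalev-Shwartz (2014) related this to the recovery of a basis in independent component analysis. For overcomplete dictionaries, Schnass (2015) showed that (1) with $p=1$ has a local maximum near the generating dictionary if the largest coefficient is separated from the others by a gap.

Other results give convergence of alternating algorithms from structured initialisations (Ruetz and Schnass, 2023), or of a one-atom iteration for orthonormal dictionaries (Christie et al., 2026). Benign landscapes are known for one-atom objectives, for bases (Sun et al., 2017) and for mildly overcomplete tight frames (Qu et al., 2020). There are also polynomial-time recovery methods based on graph clustering, spectral estimates or higher moments (Arora et al., 2014; Novikov and White, 2022; Goyal et al., 2014). None of these results describes the global behaviour of (1).

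In clustering, exchanging centres is a classical local search (Kanungo et al., 2004). Its outcome on stable instances is understood (Cohen-Addad and Schwiegelshohn, 2017), as are the local optima of K-means on separated mixtures (Qian et al., 2020). Our signals, however, form no separated clusters. The best atom captures on average only $O(\log K)$ of an energy of at least $S$, so *every* dictionary has a clustering cost within a factor $1+o(1)$ of the optimum.

**Contribution:** We prove that (1) has spurious local maxima with double atoms. We then show that every dictionary that is stable under replacement, and in particular every global maximum, consists of approximations to distinct generating atoms. Nothing is assumed about the coherence, conditioning or position of the estimate. The result covers, for example, $K=d^{1.1}$ and $S=9d$, where a signal no longer determines its own coefficients. Finally, we give a stopping rule that identifies $K$.

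These results concern the landscape and the number of replacements. We do not prove that an improving atom can be found in polynomial time.

**Organisation:** Section 2 introduces the model. Sections 3, 4 and 5 state the results on traps, replacement and adaptivity, and Section 6 discusses them. Appendix A proves the theorems from the lemmata in Appendix B.

## 2. Notations and Sparse Signal Model

A dictionary is a finite list of unit vectors, identified with a matrix. The generating dictionary is $\Phi=(\phi_1,\dots,\phi_K)$, with coherence $\mu=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$. We write $L=\log K$ and
$$\operatorname{dist}(w,w')=\min_\pm\|w\pm w'\|_2,\qquad \operatorname{dist}(w,\Phi)=\min_j\operatorname{dist}(w,\phi_j).$$
Removing the $k$-th atom from $\Psi$ gives $\Psi_{-k}$, and appending $w$ gives $\Psi\cup w$. The **gain** of $w$ over $\Psi$ is
$$\Delta(w|\Psi)=F(\Psi\cup w)-F(\Psi).$$
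All results hold for both $p=1$ and $p=2$.

### 2.1 Sparse signal model

We use the noisy Bernoulli-Gaussian model
$$y=\sum_{j=1}^K b_jg_j\phi_j+r. \tag{2}$$
Here $b_j\sim\mathrm{Bernoulli}(\theta)$, $g_j\sim\mathcal N(0,1)$ and $r\sim\mathcal N(0,\rho^2\mathbb I_d)$ are independent, and $\rho\ge0$. The average sparsity level is $S=\theta K$. Given $b$, the signal is Gaussian with covariance $\Sigma_b=\sum_jb_j\phi_j\phi_j^\star+\rho^2\mathbb I_d$. With $\Sigma=\mathbb E\Sigma_b$ we set
$$\sigma^2=\|\Sigma\|_{2,2}=\theta\|\Phi\|_{2,2}^2+\rho^2,\qquad \delta=\sigma^2-\min_j\phi_j^\star\Sigma\phi_j,\qquad v=\sigma^2+1-\theta\ge1.$$
Thus $\sigma^2$ measures interference and noise, and $\delta$ measures how unevenly they affect the atoms.

Fix $\eta\in(0,1)$. Throughout, $C_0$ is a large and $c_0$ a small positive constant depending only on $\eta$.

**Assumption A** (for a dictionary size $n\le K$ and a tolerance $\tau\geq0$). We have $K\ge C_0$ and
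$$\theta\le1-\eta,\qquad\sigma^2\le1/\eta,\qquad\theta n\ge K^\eta,\qquad \zeta:=\max\{\mu,\delta,\tau,1/K\}\le L^{-C_0},$$
as well as
$$\sigma^2\log(1/\theta)\le(1-\eta)(1-\theta)\log(\theta n). \tag{3}$$

For $n=K$ and $\mu,\tau\le L^{-C_0}$, this covers the following cases in high dimension, with suitable $\eta$.

- **General dictionaries** with $S\ge K^\eta$ and $S\|\Phi\|_{2,2}^2/K+\rho^2\le L^{-C_0}$, since $\delta\le\sigma^2$. For well-conditioned $\Phi$ this allows $S$ up to $d/\mathrm{polylog}\,K$.
- **Tight frames with $K=d^{1+\gamma}$**, $\gamma>0$, and $S=\beta d$, provided that $(\beta+\rho^2)\gamma<1$. Here $\delta=0$ and $\sigma^2=\beta+\rho^2$.
- **Tight frames with $K=O(d)$**, for every fixed $\theta\in(0,1)$ and every fixed $\rho$.

## 3. Bad dictionaries

For $S_e=1$, ITKrM assigns each signal to the atom with the largest absolute response and updates each atom to the normalised signed mean of its signals. K-SVD uses their leading singular vector instead. Both updates maximise a linear or quadratic minorant of the criterion that touches it at the current dictionary. They therefore never decrease the criterion, and its local maxima are fixed points.

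**Theorem 3.1.** *Let Assumption A hold with $n=K$ and $\tau=0$, and let $\theta\le K^{-\eta}$ and $S\ge d/L^2$. Let $J_0,J_2\subseteq\{1,\dots,K\}$ be disjoint, with $|J_0|=|J_2|\le K^{c_0}$. Then $F$ has a local maximum among the dictionaries of size $K$ that consists of*

- *two atoms within distance $1/10$ of $\phi_j$ for each $j\in J_2$, and*
- *one atom within distance $\zeta^{c_0}$ of $\phi_j$ for each $j\notin J_0\cup J_2$.*

*In particular, all atoms indexed by $J_0$ are missing.*

Different choices of $J_0,J_2$ give inequivalent maxima, so their number grows faster than any power of $K$. A double atom is stable because its two copies gain a little by splitting slightly. Either copy would lose this gain long before it came close to a missing atom.

## 4. Replacement

### 4.1 Stable dictionaries

We call a dictionary $\Psi$ of size $n$ **$\tau$-stable** if
$$F(\Psi_{-k}\cup w)\le F(\Psi)+\tau/n\qquad\text{for all $k$ and all unit vectors $w$.}$$
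Every global maximum is $0$-stable. Our main result describes all stable dictionaries.

**Theorem 4.1.** *Under Assumption A, for every $\tau$-stable dictionary $\Psi$ of size $n$ there are distinct indices $j_1,\dots,j_n$ with*
$$\max_k\operatorname{dist}(\psi_k,\phi_{j_k})\le\zeta^{c_0}.$$

For $n=K$, every dictionary therefore either approximates $\Phi$ up to order and signs, or can be improved by more than $\tau/K$ with one replacement. For $n<K$ we obtain a subset of the generating atoms rather than mixtures of them.

To interpret condition (3), note that about $\theta n$ of $n$ generating atoms are active, each with a response of variance about $v$. Their largest squared response is about $2v\log(\theta n)$, whereas $n$ generic directions reach at most about $2\sigma^2\log n$. Condition (3) says that the first quantity is the larger one, with a margin.

The proof compares all atoms with a single number $H$, which plays the role of the value of a generating atom. A correlation inequality shows that inaccurate and duplicate atoms are worth less than $H$. A coupling shows that a missing generating atom is worth almost $H$, unless many current atoms lean towards it. The main difficulty is that the last few missing atoms might be hidden in exactly this way. A counting argument over several scales of accuracy excludes this.

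### 4.2 Bounded coefficients

Schnass (2015, Example 1) noted that equally sized coefficients obstruct identification with $S_e=1$. Beyond $S\approx\sqrt K$ the same is true for every bounded distribution, so some assumption on the tails in (2) is needed.

**Proposition 4.2.** *Let $\Phi$ be an orthonormal basis, $K$ even and $\rho=0$. Replace the $g_j$ by i.i.d. symmetric variables with a fixed distribution and $\operatorname{ess\,sup}|g_j|=1$. If $S^2/K\to\infty$, then some dictionary of size $K$ has $F\ge2^{p/2}-o(1)$, while all those with atoms within distance $1/L$ of $\Phi$ have $F\le1+o(1)$.*

*Proof.* Take the atoms $(\phi_{2i-1}\pm\phi_{2i})/\sqrt2$ and fix $t<1$. Independently for each of the $K/2$ pairs, both coefficients exceed $t$ in magnitude with probability $\theta^2\,\mathbb P(|g_1|>t)^2$. So with probability tending to one some response exceeds $\sqrt2\,t$.

If $\psi_k=\pm\phi_{j_k}+z_k$ with $\|z_k\|_2\le1/L$, then all responses are bounded by $1+\max_k|\langle z_k,y\rangle|$. By Hoeffding's inequality this maximum has second moment $O(1/L)$. ∎

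## 5. Adaptive dictionary learning

Let $F_N$ and $\Delta_N$ be the empirical versions of $F$ and $\Delta$ for $N$ independent signals. Below, $n$ denotes the current size of $\Psi$.

> **Algorithm 5.1.** Input: the signals, an initial dictionary $\Psi$ and a tolerance $\tau>0$.
>
> 1. *Replace.* While there are $k,w$ with $F_N(\Psi_{-k}\cup w)>F_N(\Psi)+\tau/(2n)$, replace $\psi_k$ by $w$. Any number of K-means iterations may follow each replacement.
> 2. *Add.* If $\max_w\Delta_N(w|\Psi)\ge\big(1-(\log n)^{-5}\big)\min_k\Delta_N(\psi_k|\Psi_{-k})$, append a maximiser $w$ and return to step 1. Otherwise output $\Psi$.

The algorithm uses none of $S$, $K$ or $\rho$.

**Theorem 5.2.** *Let Assumption A hold for the size $n_0\le K$ and the tolerance $\tau>0$. Let $\pi_0\in(0,1)$ and $N\ge C_0K^4d^2/(\tau\pi_0)^2$. Except with probability $\pi_0$, the following holds simultaneously for all initial dictionaries of size $n_0$. Algorithm 5.1 stops after at most $C_0KL/\tau$ replacements. Its output has exactly $K$ atoms, and after reordering $\operatorname{dist}(\psi_k,\phi_k)\le\zeta^{c_0}$ for all $k$.*

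In the first case listed in Section 2.1, every initial size between $K^{1+\eta}/S$ and $K$ is admissible.

## 6. Discussion

We have shown that one atom per signal suffices to identify an overcomplete dictionary and its size from Bernoulli-Gaussian data. K-means alone can be trapped by double atoms, while K-means with replacement cannot. This gives a rigorous basis, at sparsity level one, to the replacement and adding principles of Pali and Schnass.

Several limitations remain. Finding a good candidate $w$ is a non-convex problem in one vector, and we have not shown that their residual clustering heuristic solves it. The constants and the sample size are far from optimised, so the results are asymptotic in nature. It would also be interesting to treat $S_e>1$, initial sizes above $K$, and atoms that are used with different frequencies.

## Appendix A. Proofs of the Theorems

Constants $c,C>0$ and those in $O(\cdot)$ depend only on $\eta$ and may change between occurrences. We first fix the radius $\varepsilon_0\le1/10$ of Lemma B.5, then the exponent $\kappa\in(0,1)$ of Lemma B.6, then a small $c_1\le\kappa/8$, and finally $C_0$. Set
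$$\xi_0=\zeta^{c_1},\qquad\xi_{i+1}=\xi_i^{1/3},\qquad m=\lceil2/\kappa\rceil+1,\qquad c_0=c_13^{-m}.$$
Since $1/K\le\zeta\le L^{-C_0}$, we can arrange that
$$\xi_m=\zeta^{c_0}\le L^{-7},\qquad 2\mu\le\xi_0^2,\qquad \xi_0^{-2}\le K^{\kappa/4},$$
and that each of the finitely many error terms below of the form $CL^C(\zeta^{1/4}+K^{-c})$ is at most $\xi_0$.

Let $T(x)=\mathbb P(|g_1|>x)$. We use the standard bounds $ce^{-x^2/2}/(1+x)\le T(x)\le e^{-x^2/2}$ and
$$e^{-(x'-x)(x'+1)}\le T(x')/T(x)\le e^{-(x'^2-x^2)/2}\qquad(0\le x\le x'). \tag{4}$$
With $\Lambda=\log(\theta n)\in[\eta L,L]$, define
$$q(u)=\theta\,T(u/\sqrt v),\qquad u_-=\sqrt{2v(1-\eta/2)\Lambda},\qquad u_+=\sqrt{40vL}.$$
For $u\le2u_+$, (4) shows that shifting $u$ by $h\le L^{-1/2}$ changes $q(u)$ by a factor $e^{O(h\sqrt L)}$. Changing $v$ by $h\le1/L$ changes it by a factor $e^{O(hL)}$.

Write $Z_w=\langle w,y\rangle$, $M_\Psi=\max_k|Z_{\psi_k}|$, $G_\Psi(u)=\mathbb P(M_\Psi\le u)$ and $d\nu=pu^{p-1}du$. Then
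$$\Delta(w|\Psi)=\mathbb E\big(|Z_w|^p-M_\Psi^p\big)_+=\int_0^\infty\mathbb P(M_\Psi\le u<|Z_w|)\,d\nu(u). \tag{5}$$
We denote the part of this integral over $[0,u_-]$ by $\Delta^{\rm low}(w|\Psi)$, and put
$$H(\Psi)=\int_{u_-}^{u_+}G_\Psi(u)\,q(u)\,d\nu(u).$$
Removing atoms can only increase $H$.

### A.1 Proof of Theorem 4.1

Abbreviate $H=H(\Psi)$, $G=G_\Psi$, $\varepsilon_k=\operatorname{dist}(\psi_k,\Phi)$, $R_k=\Delta(\psi_k|\Psi_{-k})$ and $R_k^{\rm low}=\Delta^{\rm low}(\psi_k|\Psi_{-k})$. Lemma B.4 gives $H\ge1/(nL)$ and
$$R_k\le R_k^{\rm low}+\big(1-\eta\varepsilon_k^2/2+C\xi_0\big)H. \tag{6}$$

The clusters $\mathcal C_j=\{k:\operatorname{dist}(\psi_k,\phi_j)\le\varepsilon_0\}$ are disjoint. In each non-empty cluster choose as *leader* an atom closest to $\phi_j$. Call all other atoms *surplus*, including those in no cluster. A surplus atom either has $\varepsilon_k\ge L^{-2}/2$ or lies within distance $L^{-2}$ of a leader. Hence (6) and Lemma B.4(c) give
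$$R_k\le R_k^{\rm low}+(1-L^{-5})H\qquad\text{for surplus }k. \tag{7}$$

For a lower bound, let $\xi\in[\xi_0,\xi_m]$. Suppose that $\mathcal C_j\subseteq\{k\}$ and that at most $K^\kappa$ atoms satisfy $|\langle\psi,\phi_j\rangle|>\xi$. Stability and Lemma B.6 then give
$$R_k\ge\Delta(\phi_j|\Psi_{-k})-\tau/n\ge(1-CL\xi)H. \tag{8}$$

**Step 1 - At least $n/2$ clusters are non-empty.**

Assume the contrary. Then more than $n/2$ atoms are surplus and more than $n/2$ clusters are empty. By Lemma B.2(a), there are at most $2n/\xi_0^2$ pairs $(k,j)$ with $|\langle\psi_k,\phi_j\rangle|>\xi_0$. So some $j$ with an empty cluster occurs in at most $4/\xi_0^2\le K^\kappa$ of them, and (8) holds with $\xi=\xi_0$ for every $k$.

Since $\sum_kR_k\le F(\Psi)\le CL$, we get $H\le CL/n$. Comparing (7) with (8), we also get
$$\sum_kR_k^{\rm low}\ge\frac n2\cdot\frac{L^{-5}H}2\ge\frac{L^{-6}}4. \tag{9}$$

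We now bound this sum from above. For $u\in[u_-,u_+-1]$, integration over $[u,u+L^{-1/2}]$ shows that $G(u)q(u)\le C\sqrt L\,H\le CL^{3/2}/n$. With $u'=\sqrt{2v(1-\eta/4)\Lambda}$ and $A=(\theta n)^{\eta/4}$, the bounds on $T$ give
$$G(u_-)\le CL^2/A^2,\qquad G(u')\le CL^2/A,\qquad q(u')\le A/n.$$
For fixed $u\le u_-$, the events $\{M_{\Psi_{-k}}\le u<|Z_{\psi_k}|\}$ are disjoint, and their union is contained in
$$\{M_\Psi\le u'\}\cup\bigcup_k\{M_{\Psi_{-k}}\le u_-,\ |Z_{\psi_k}|>u'\}.$$
By Lemmata B.1, B.3 and B.4(a), this set has probability at most $G(u')+n\cdot2G(u_-)\cdot3A/n\le CL^2/A$. Integrating over $[0,u_-]$ gives $\sum_kR_k^{\rm low}\le CL^3K^{-\eta^2/4}$, which contradicts (9).

Lemma B.5 therefore applies. Together with Lemma B.4(a) it yields
$$R_k^{\rm low}\le2u_-^pK^{-3}\le\xi_0H\qquad\text{for all }k. \tag{10}$$

**Step 2 - From most atoms to all atoms.**

Call $k$ *$i$-settled* if, for some $j$, we have $\mathcal C_j=\{k\}$ and $\operatorname{dist}(\psi_k,\phi_j)\le\xi_i/2$. An $i$-settled atom is also $(i+1)$-settled. Let $n_i$ count the atoms that are not $i$-settled. We claim that
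$$n_{i+1}\le K^{-\kappa/2}n_i\qquad(0\le i<m). \tag{11}$$

Suppose that (11) fails for some $i$. Let $U$ be the set of all $j$ whose cluster contains no $(i+1)$-settled atom. Then $|U|=K-n+n_{i+1}\ge n_{i+1}$. These clusters contain at most $n_{i+1}$ atoms in total, so at least $n_{i+1}/2$ indices $j\in U$ have $|\mathcal C_j|\le1$.

An $i$-settled atom satisfies $|\langle\psi,\phi_j\rangle|\le\mu+\xi_i/2\le\xi_i$ for all $j\in U$. Each of the other $n_i$ atoms violates this bound for at most $2/\xi_i^2$ indices. So there is a $j\in U$ with $|\mathcal C_j|\le1$ for which the number of violating atoms is at most
$$\frac{4n_i}{\xi_i^2\,n_{i+1}}\le4K^{3\kappa/4}\le K^\kappa.$$

If $\mathcal C_j$ is non-empty, let $k$ be its element. Otherwise let $k$ be a surplus atom or, if there is none, any atom that is not $(i+1)$-settled. In every case $\mathcal C_j\subseteq\{k\}$, and $k$ is surplus or has $\varepsilon_k>\xi_{i+1}/2$. Combining (6), (7) and (10) with (8) for $\xi=\xi_i$ gives
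$$\min\{L^{-5},\ \eta\,\xi_i^{2/3}/8\}\le CL\xi_i.$$
This is impossible because $\xi_i\le L^{-7}$, which proves (11).

Finally, (11) gives $n_m\le K^{1-m\kappa/2}<1$. So every atom is $m$-settled, which proves the theorem. ∎

### A.2 Proof of Theorem 3.1

Assign two atoms to each $j\in J_2$, none to $j\in J_0$, and a single atom to every other $j$. Let $\mathcal D$ be the compact set of dictionaries in which each atom is within distance $\varepsilon_0$ of its assigned $\phi_j$, and let $\Psi$ maximise $F$ on $\mathcal D$. We show that $\Psi$ is an interior point, and hence a local maximum.

**Single atoms.** Lemma B.5 gives (10). Replacing a single atom by its assigned $\phi_j$ stays in $\mathcal D$, so (8) is available for these pairs $(k,j)$. We repeat Step 2, with $n_i$ counting only single atoms and $U$ consisting of the indices assigned to single atoms that are not $(i+1)$-settled. If (11) fails, some $j\in U$ has at most $2|J_2|+2K^{3\kappa/4}\le K^\kappa$ violating atoms, and we reach the same contradiction. So all single atoms are within distance $\xi_m/2$ of their generating atoms.

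**Double atoms.** Let $\psi,\psi'$ be assigned to $j\in J_2$. Let $\Psi'$ consist of the remaining atoms and put $H'=H(\Psi')$. Suppose that $\operatorname{dist}(\psi,\phi_j)=\varepsilon_0$. Lemma B.5 and both parts of Lemma B.4(b) give
$$F(\Psi)-F(\Psi')\le\Delta(\psi'|\Psi')+\Delta(\psi|\Psi')\le(1+C\xi_0)H'. \tag{12}$$
We construct a better pair. Write $X=Z_{\phi_j}$ and let $\mathcal E$ be the event that $|X|\le u_+$ and $\|y\|_2^2\ge S/4$.

This event fails with probability $O(K^{-20})$. Indeed, by Chernoff's bound $s=\sum_ib_i\ge S/2$ except with probability $e^{-S/8}$. Moreover $\operatorname{tr}\Sigma_b\ge s$ and $\|\Sigma_b\|_{2,2}\le\rho^2+1+\mu s$. The claim then follows from Lemma B.3 and the lower tail bound for Gaussian quadratic forms,
$$\mathbb P\big(\|y\|_2^2\le\tfrac12\operatorname{tr}\Sigma_b\,\big|\,b\big)\le\exp\big(-\operatorname{tr}\Sigma_b/(16\|\Sigma_b\|_{2,2})\big).$$

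Let $z$ be uniform on the unit sphere of $\phi_j^\perp$, let $\alpha=L^{-2}$, and put $w_\pm=\phi_j\cos\alpha\pm z\sin\alpha$. On $\mathcal E$ the component of $y$ orthogonal to $\phi_j$ has squared norm at least $S/8\ge d/(8L^2)$. Hence
$$\mathbb E_z\max_\pm|Z_{w_\pm}|=|X|\cos\alpha+\mathbb E_z|Z_z|\sin\alpha\ge|X|-\alpha^2u_++c\alpha/L\ge|X|+cL^{-3}.$$
The function $f(t)=(t^p-M_{\Psi'}^p)_+$ is convex and non-decreasing on $[0,\infty)$, and $f(t+h)\ge(1+h/u_+)f(t)$ for $t\le u_+$ and $h\ge0$. Jensen's inequality, (14) and Lemma B.6 therefore give
$$\mathbb E_zF(\Psi'\cup w_+\cup w_-)-F(\Psi')\ge(1+cL^{-7/2})\big(\Delta(\phi_j|\Psi')-CK^{-10}\big)\ge(1+L^{-4})H'.$$
These dictionaries belong to $\mathcal D$, so by (12) one of them is better than $\Psi$. This contradiction shows that $\Psi$ is an interior point. ∎

### A.3 Proof of Theorem 5.2

Let $D$ be the supremum of $|F_N-F|$ over all matrices with $K+1$ columns of norm at most one. Zero columns account for smaller dictionaries.

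Maurer (2016) proved that for $1$-Lipschitz $h:\mathbb R^{K+1}\to\mathbb R$, a class of vector-valued functions $f$, and independent random signs,
$$\mathbb E\sup_f\sum_i\epsilon_ih(f(y_i))\le\sqrt2\,\mathbb E\sup_f\sum_{i,k}\epsilon_{ik}f_k(y_i).$$
We apply this after symmetrisation, with $h=\pm\|\cdot\|_\infty$ and $f_k(y)=\langle\psi_k^{\otimes p},y^{\otimes p}\rangle$. Cauchy-Schwarz and the fourth moment bound of Lemma B.3 give
$$\mathbb ED\le CK\sqrt{\mathbb E\|y\|_2^{2p}/N}\le CKd/\sqrt N.$$
By Markov's inequality, $D\le\tau/(4K)$ except with probability $\pi_0$. We work on this event.

Assumption A holds for all sizes $n\in[n_0,K]$. Whenever step 1 ends at such a size, $\Psi$ is $\tau$-stable, so all its atoms are $m$-settled. By (6), (8) and (10),
$$R_k=\big(1+O(L^{-6})\big)H\qquad\text{for all }k.$$
Empirical and true gains differ by at most $2D\le\xi_0H$.

If $n<K$, Lemma B.6 shows that a missing atom has gain at least $(1-CL^{-6})H$. Since $(\log n)^{-5}\ge L^{-5}$, the algorithm adds an atom.

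If $n=K$, every unit vector $w$ either has $\operatorname{dist}(w,\Phi)\ge L^{-2}/2$ or lies within distance $L^{-2}$ of an atom of $\Psi$. Lemmata B.4 and B.5 give $\Delta(w|\Psi)\le(1-cL^{-4})H$, so the algorithm stops.

Finally, $F_N$ never decreases, is bounded by $CL$, and grows by at least $\tau/(2K)$ with each replacement. This bounds the number of replacements. ∎

## Appendix B. Technical Lemmata

### B.1 Distribution of the responses

The first lemma is a special case of the correlation inequality for Gaussian mixtures of Eskenazis et al. (2018, Theorem 16). We include the argument because our variances may vanish.

**Lemma B.1.** *For all $\Psi$, $w$ and $s,t\ge0$, we have $\mathbb P(M_\Psi\le s,\ |Z_w|>t)\le G_\Psi(s)\,\mathbb P(|Z_w|>t)$.*

*Proof.* Given $b$, the signal is a centred Gaussian vector. By the Khatri-Šidák inequality, the conditional probability of $\{M_\Psi\le s,\ |Z_w|\le t\}$ is at least $\mathbb P(M_\Psi\le s\,|\,b)\,\mathbb P(|Z_w|\le t\,|\,b)$. By Anderson's inequality both factors are non-increasing in every $b_j$. By Harris' inequality the expectation of their product is thus at least the product of their expectations. Subtracting from $G_\Psi(s)$ gives the claim. ∎

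**Lemma B.2.** *Let $w$ be a unit vector and $a_j=\langle w,\phi_j\rangle$.*

*(a) If $\xi>0$ and $\xi^2\ge2\mu$, then at most $2/\xi^2$ indices satisfy $|a_j|>\xi$.*

*(b) There are deterministic weights $0\le\omega_j\le a_j^2$ with $\sum_j\omega_j\le1$ such that, except with probability $K^{-20}$,*
$$w^\star\Sigma_bw\le\sigma^2+\zeta^{1/4}+(1-\theta)B,\qquad B=\sum_j\omega_jb_j.$$

*(c) Fix $j$ and let $b^+$ be $b$ with its $j$-th entry set to one. Except with probability $K^{-20}$, we have $|w^\star\Sigma_{b^+}\phi_j-va_j|\le\zeta^{1/4}$.*

*Proof.* (a) For $J=\{j:|a_j|>\xi\}$, Gershgorin's theorem gives $\xi^2|J|\le\sum_{j\in J}a_j^2\le1+\mu|J|$. Hence $|J|\le2/\xi^2$ and $\sum_{j\in J}a_j^2\le1+2\mu/\xi^2$.

(b) Take $\xi=\zeta^{1/3}$. Put $\omega_j=a_j^2/(1+2\zeta^{1/3})$ for $j\in J$ and $\omega_j=0$ otherwise. We have
$$w^\star\Sigma_bw\le\sigma^2+\sum_j(b_j-\theta)a_j^2.$$
Since $b_j-\theta\le(1-\theta)b_j$, the terms in $J$ contribute at most $(1-\theta)B+2\zeta^{1/3}$. The other terms are bounded by $\xi^2$ and have total variance at most $\xi^2\theta\|a\|_2^2\le\xi^2\sigma^2$. By Bernstein's inequality their sum is at most $CL\xi$, except with probability $K^{-20}$.

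(c) We expand
$$w^\star\Sigma_{b^+}\phi_j-va_j=w^\star(\Sigma-\sigma^2\mathbb I_d)\phi_j+\sum_{i\ne j}(b_i-\theta)a_i\langle\phi_i,\phi_j\rangle.$$
As $0\preceq\sigma^2\mathbb I_d-\Sigma\preceq\sigma^2\mathbb I_d$, the first term has magnitude at most $\sigma\sqrt\delta$. The summands are bounded by $\mu$ and have total variance at most $\mu^2\sigma^2$. Bernstein's inequality bounds the magnitude of their sum by $CL\mu$. ∎

The next lemma shows that only generating atoms have the full tail $q$. It uses convexity in the conditional variance, an idea that also underlies the moment comparisons in Eskenazis et al. (2018).

**Lemma B.3.** *Let $w$ be a unit vector and $\varepsilon=\operatorname{dist}(w,\Phi)$. For $u\ge u_--1$,*
$$\mathbb P(|Z_w|>u)\le\big(1-\eta\varepsilon^2/2+\xi_0\big)q(u)+3K^{-20}. \tag{13}$$
*If $\theta\le K^{-\eta}$ and $\varepsilon\ge\varepsilon_0$, the factor in front of $q(u)$ can be replaced by $\xi_0$. Moreover, $\mathbb P(|Z_w|>u_+)\le3K^{-20}$ and $\mathbb EZ_w^4\le C$.*

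*Proof.* First let $u\le u_+$. For $t\in[0,1]$ put
$$V(t)=\sigma^2+\zeta^{1/4}+(1-\theta)t,\qquad f(t)=\exp\Big(-\frac{u^2}2\Big(\frac1{V(t)}-\frac1{V(1)}\Big)\Big).$$
Lemma B.2(b) and (4) give
$$\mathbb P(|Z_w|>u)\le(1+CL\zeta^{1/4})\,T(u/\sqrt v)\,\mathbb Ef(B)+K^{-20}.$$
By (3) and $\log(1/\theta)\le L$,
$$-\log f(0)=\frac{u^2(1-\theta)}{2V(0)V(1)}\ge\frac{(1-2\eta/3)(1-\theta)\Lambda}{\sigma^2+\zeta^{1/4}}\ge\log\frac1\theta+cL,$$
so $f(0)\le\theta K^{-c}$. Since $V(1)\le u^2/8$, the function $\sqrt f$ is convex, and thus $\sqrt{f(B)}\le B+\sqrt{f(0)}$. Using $\mathbb EB\le\theta$, we obtain $\mathbb Ef(B)\le\mathbb EB^2+\theta K^{-c}$. Further, $\max_j\omega_j\le\max_j|a_j|=1-\varepsilon^2/2$, so
$$\mathbb EB^2\le\theta^2+\theta(1-\theta)\max_j\omega_j\le\theta(1-\eta\varepsilon^2/2).$$
This proves (13) for $u\le u_+$, with additive term $K^{-20}$.

Now let $\theta\le K^{-\eta}$ and $\varepsilon\ge\varepsilon_0$, and put $t_0=\varepsilon_0^2/4$. If $B>1-t_0$, then
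$$\sum_{i\ne j}\omega_i\omega_jb_ib_j\ge B^2-(1-2t_0)B\ge t_0/2.$$
By Markov's inequality this has probability at most $2\theta^2/t_0$. If $B\le1-t_0$, convexity gives $f(B)\le f(0)+2Bf(1-t_0)$, where $f(1-t_0)\le K^{-c}$. Hence $\mathbb Ef(B)\le\theta K^{-c}$, as required.

Since $q(u_+)\le K^{-20}$, we get $\mathbb P(|Z_w|>u_+)\le3K^{-20}$, which also covers all $u>u_+$. Finally, $\mathbb EZ_w^4=3\,\mathbb E(w^\star\Sigma_bw)^2\le3(\sigma^4+\sigma^2)$. ∎

By Cauchy-Schwarz, every event $\mathcal B$ of probability $O(K^{-20})$ therefore satisfies
$$\mathbb E\big(|Z_w|^p\,\mathbf 1_{\mathcal B}\big)\le CK^{-10}. \tag{14}$$

### B.2 Upper bounds for the gain

**Lemma B.4.** *Let $\Psi$ have at most $n$ atoms, let $w$ be a unit vector and let $\varepsilon=\operatorname{dist}(w,\Phi)$.*

*(a) We have $F(\Psi)\le CL$ and $H(\Psi)\ge1/(nL)$. For $u\ge u_-$ we have $G_{\Psi_{-k}}(u)\le(1+\xi_0)G_\Psi(u)$, and hence $H(\Psi_{-k})\le(1+\xi_0)H(\Psi)$.*

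*(b) We have $\Delta(w|\Psi)\le\Delta^{\rm low}(w|\Psi)+(1-\eta\varepsilon^2/2+2\xi_0)H(\Psi)$. If $\theta\le K^{-\eta}$ and $\varepsilon\ge\varepsilon_0$, the factor in front of $H(\Psi)$ can be replaced by $2\xi_0$.*

*(c) If $w$ is within distance $L^{-2}$ of an atom of $\Psi$, then $\Delta(w|\Psi)\le\Delta^{\rm low}(w|\Psi)+H(\Psi)/2$.*

*Proof.* (a) By (14), $F(\Psi)\le u_+^p+CnK^{-10}$.

There is a $u_*\in[u_-,u_+-1]$ with $q(u_*)=1/(4n)$. By (13) and a union bound, $G_\Psi(u_*)\ge1/3$. Integrating over $[u_*,u_*+L^{-1/2}]$ gives $H(\Psi)\ge c/(n\sqrt L)\ge1/(nL)$. In particular, additive errors of size $O(K^{-5})$ are at most $\xi_0H(\Psi)$.

By Lemma B.1, $G_\Psi(u)\ge G_{\Psi_{-k}}(u)\big(1-\mathbb P(|Z_{\psi_k}|>u)\big)$. For $u\ge u_-$ the last probability is at most $CK^{-\eta/2}$.

(b) In (5), apply Lemmata B.1 and B.3 on $[u_-,u_+]$ and (14) above $u_+$.

(c) Put $h=u_+L^{-2}$ and $\ell=L^{-1/2}$. Lemma B.3, applied to the normalised difference between $\pm w$ and the nearby atom, gives $|Z_w|\le M_\Psi+h$ except with probability $3K^{-20}$. On this event,
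$$I=\{u\in[u_-,u_+]:M_\Psi\le u<|Z_w|\}$$
is an interval of length at most $h$. If it is non-empty with right endpoint $t$, then $[t,t+\ell)$ is contained in
$$I'=\{u\in[u_-,u_++\ell]:M_\Psi\le u<|Z_w|+\ell\}.$$
As the density of $\nu$ is non-decreasing, $\nu(I)\le(h/\ell)\,\nu(I')$. Lemmata B.1 and B.3, together with $q(u-\ell)\le Cq(u)$, give $\mathbb E\nu(I')\le CH(\Psi)$. Since $h/\ell=O(1/L)$, the claim follows from (5) and (14). ∎

**Lemma B.5.** *There is an $\varepsilon_0\in(0,1/10]$, depending only on $\eta$, with the following property. If at least $n/2$ generating atoms have an atom of $\Psi$ within distance $\varepsilon_0$, then $G_\Psi(u_-)\le K^{-3}$.*

*Proof.* Write these atoms of $\Psi$, up to sign, as $\phi_j+z_j$ with $\|z_j\|_2\le\varepsilon_0$. Except with probability $e^{-\theta n/16}$, at least $\theta n/4$ of the corresponding $b_j$ equal one.

Apply Lemma B.2(c) to all pairs of generating atoms and Lemma B.2(b) to the normalised non-zero $z_j$. Except with probability $O(K^{-18})$ over $b$, the responses $Z_{\phi_j+z_j}$ with $b_j=1$ then have conditional variances at least $(1-t)v$ and correlations at most $t$, where $t=C\varepsilon_0$.

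We use Slepian's inequality to compare them with Gaussians whose correlations all equal $t$. The conditional probability of $M_\Psi\le u_-$ is at most
$$\mathbb P\Big(\sqrt t\,g'_0+\sqrt{1-t}\max_{1\le i\le\theta n/4}g'_i\le\sqrt{2\Lambda\,\frac{1-\eta/2}{1-t}}\Big),$$
where the $g'_i$ are independent standard Gaussians. The maximum exceeds $\sqrt{2(1-\eta/4)\Lambda}$ except with probability $\exp(-c(\theta n)^{\eta/4}/\sqrt L)$. For small $t$ the event then requires $\sqrt t\,g'_0\le-\frac{\eta}{16}\sqrt{2\Lambda}$. This has probability at most $\exp(-\eta^3L/(256t))$, which is below $K^{-4}$ once $\varepsilon_0$ is small enough. ∎

### B.3 Gain of a missing atom

**Lemma B.6.** *There is a $\kappa\in(0,1)$, depending only on $\eta$, with the following property. Let $\xi\in[\xi_0,L^{-7}]$. Let $\Psi$ have at most $n$ atoms, none of them within distance $\varepsilon_0$ of $\phi_j$, and at most $K^\kappa$ of them with $|\langle\psi,\phi_j\rangle|>\xi$. Then*
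$$\Delta(\phi_j|\Psi)\ge(1-CL\xi)H(\Psi).$$

*Proof.* Write $X=Z_{\phi_j}$. Let $\Psi_0$ consist of the atoms with $|\langle\psi,\phi_j\rangle|\le\xi$, and put $M_0=M_{\Psi_0}$ and $G_0=G_{\Psi_0}$, with $M_0=0$ if $\Psi_0$ is empty. Then
$$\mathbb P(M_\Psi\le u<|X|)\ge\mathbb P(M_0\le u<|X|)-\sum_{\psi\in\Psi\setminus\Psi_0}\mathbb P(M_0\le u,\ |X|>u,\ |Z_\psi|>u). \tag{15}$$

**Step 1 - Strongly correlated atoms.** If $|X|>u$ and $|Z_\psi|>u$, then one of $|X\pm Z_\psi|$ exceeds $2u$. Since $\|\phi_j\pm\psi\|_2^2\le4-\varepsilon_0^2$, one of two fixed unit vectors then has a response above $\lambda u$, where $\lambda^2=1+\varepsilon_0^2/4$.

By (4) we can choose $\kappa$ such that $q(\lambda u)\le K^{-3\kappa}q(u)$ for all $u\ge u_-$. For these $u$, Lemmata B.1 and B.3 bound the sum in (15) by
$$4K^{-2\kappa}G_0(u)q(u)+O(K^{-19}). \tag{16}$$

**Step 2 - Weakly correlated atoms.** The vector $y^+=y+(1-b_j)g_j\phi_j$ has the distribution of $y$ conditioned on $b_j=1$. Put $V=\phi_j^\star\Sigma_{b^+}\phi_j\ge1$. With a standard Gaussian $g'$ independent of everything else, define
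$$\tilde y=y^++\big(\sqrt V\,g'-\langle\phi_j,y^+\rangle\big)\,\Sigma_{b^+}\phi_j/V.$$
Given $b^+$, the Gaussian vector $y^+-\langle\phi_j,y^+\rangle\Sigma_{b^+}\phi_j/V$ is independent of $\langle\phi_j,y^+\rangle\sim\mathcal N(0,V)$. So $\tilde y$ has the same distribution as $y^+$, and $\langle\phi_j,\tilde y\rangle=\sqrt V\,g'$.

By Lemmata B.2(c) and B.3, except with probability $O(K^{-19})$ we have
$$|V-v|\le\zeta^{1/4},\qquad\max\{|g_j|,|g'|,|X|\}\le u_+,\qquad|\psi^\star\Sigma_{b^+}\phi_j|\le C\xi\ \text{ for all }\psi\in\Psi_0.$$
On this event, $|\langle\psi,\tilde y-y\rangle|\le h:=C\xi\sqrt L$ for all $\psi\in\Psi_0$. Since $g'$ is independent of $y$, for $u\in[u_-+h,u_++h]$ we obtain
$$\begin{aligned}\mathbb P(M_0\le u<|X|)&\ge\theta\,G_0(u-h)\,T\Big(u\big/\sqrt{v-\zeta^{1/4}}\Big)-O(K^{-19})\\&\ge(1-CL\xi)\,G_0(u-h)\,q(u-h)-O(K^{-19}).\end{aligned} \tag{17}$$

**Step 3 - Integration.** Insert (16) and (17) into (15) and integrate over $[u_-+h,u_++h]$. As the density of $\nu$ is non-decreasing and $q(u_+)\le K^{-20}$,
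$$\Delta(\phi_j|\Psi)\ge\big(1-CL\xi-4K^{-2\kappa}\big)H(\Psi_0)-O(K^{-5}).$$
The claim follows from $H(\Psi_0)\ge H(\Psi)\ge1/(nL)$. ∎

## References

M. Aharon, M. Elad and A. Bruckstein. K-SVD: An algorithm for designing overcomplete dictionaries for sparse representation. *IEEE Trans. Signal Processing*, 2006.

S. Arora, R. Ge and A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. *COLT*, 2014.

A. Christie, M. Moscoso, A. Novikov, G. Papanicolaou and C. Tsogka. Iterative atom refinement: A monotonicity principle for dictionary learning. arXiv:2609.23812, 2026.

A. Coates, H. Lee and A. Ng. An analysis of single-layer networks in unsupervised feature learning. *AISTATS*, 2011.

V. Cohen-Addad and C. Schwiegelshohn. On the local structure of stable clustering instances. *FOCS*, 2017.

A. Eskenazis, P. Nayar and T. Tkocz. Gaussian mixtures: Entropy and geometric inequalities. *Annals of Probability*, 2018. Numbering as in arXiv:1611.04921.

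N. Goyal, S. Vempala and Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.

T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman and A. Wu. A local search approximation algorithm for k-means clustering. *Computational Geometry*, 2004.

A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

A. Novikov and S. White. Dictionary learning for the almost-linear sparsity regime. arXiv:2210.10855, 2022.

M. C. Pali and K. Schnass. Dictionary learning - from local towards global and adaptive. arXiv:1804.07101, 2018.

W. Qian, Y. Zhang and Y. Chen. Structures of spurious local minima in k-means. arXiv:2002.06694, 2020.

Q. Qu, Y. Zhai, X. Li, Y. Zhang and Z. Zhu. Geometric analysis of nonconvex optimization landscapes for overcomplete learning. *ICLR*, 2020.

S. Ruetz and K. Schnass. Convergence of alternating minimisation algorithms for dictionary learning. arXiv:2304.01768, 2023.

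K. Schnass. Local identification of overcomplete dictionaries. *Journal of Machine Learning Research*, 2015.

J. Sun, Q. Qu and J. Wright. Complete dictionary recovery over the sphere I: Overview and the geometric picture. *IEEE Trans. Information Theory*, 2017.

A. Vinnikov and S. Shalev-Shwartz. K-means recovers ICA filters when independent components are sparse. *ICML*, 2014.
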